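# SPATIAL QUANTILES, OPTIMAL SAMPLES AND EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

Let $F_P$ be the $M$-distribution function of a probability measure $P$ on $\mathbb R^d$ generated by a smooth strictly convex norm. We ask how well $F_P$ can be approximated uniformly by its empirical version when the $n$ sample points are chosen optimally from the support of $P$, with repetitions allowed. In fixed dimension, an error of order $(\log n)/n$ can always be achieved. For $d\ge3$ and every non-Euclidean norm of this kind, we construct distributions for which this order cannot be improved. The Euclidean norm, which generates the spatial quantiles, is an exception. For $d\ge2$, its worst-case order over distributions with a given doubling constant $A\ge6$ is exactly $(\log n)^{1/2}/n$, and every distribution admits an error of order $(\log n)^{2/3}/n$.

*AMS subject classifications.* Primary 62H05, 11K38; secondary 46C15, 62G30.

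*Key words and phrases.* Spatial quantiles, $M$-distribution function, discrepancy, subsampling, energy distance, inner product space.

**1. Introduction.** On the line, $n$ well chosen points approximate a distribution function much better than a random sample does. The quantiles of orders $(2i-1)/2n$ reduce the uniform error from order $n^{-1/2}$ to order $n^{-1}$. We study how much of this gain remains for the multivariate distribution and quantile functions of Chaudhuri (1996) and Koltchinskii (1997) ([K]).

Throughout, $h$ is a strictly convex norm on $\mathbb R^d$, infinitely differentiable away from $0$. Put $H:=\nabla h$, $H(0):=0$ and, for a finite signed measure $\mu$,
$$F_\mu(s):=\int H(s-x)\,\mu(dx),\qquad \|F_\mu\|:=\sup_{s\in\mathbb R^d}|F_\mu(s)|.$$
Then $F_P$ is the $M$-distribution function of [K] for the kernel $h(s-x)-h(x)$. For $h=|\cdot|$ it is the spatial distribution function.

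DEFINITION 1.1. The *optimal sampling error* of $P$ is
$$\Delta_n(P):=\inf\Big\{\|F_{P_n}-F_P\|:\ P_n=n^{-1}\sum_1^n\delta_{x_i},\ \ x_1,\dots,x_n\in\operatorname{supp}P\Big\}.$$

Thus $n^{1/2}\Delta_n(P)$ is the infimum of the possible values, under the null hypothesis, of the Kolmogorov-type statistic in Section 4.2 of [K]. If $P$ is the empirical measure of a large data set, $\Delta_n(P)$ is the error of its best subsample of size $n$. The related work falls into three groups.

1. For random samples and the Euclidean norm, Theorem 5.6 of [K] gives the rate $n^{-1/2}$. Gnettner, Yeon and Kokoszka (2026) obtained this rate with a constant independent of $d$.
2. The spatial distribution function is a mixture of univariate ones. The half-space discrepancy bound of Matoušek (1995) therefore gives $\Delta_n(P)=O(n^{-1/2-1/2d})$. The factorization method [Banaszczyk (1998), Matoušek, Nikolov and Talwar (2020)], applied to the same mixture, leads to $(\log n)^{3/2}/n$. Phillips (2013) studied optimal samples for Lipschitz kernels of fixed bandwidth, whereas $H$ is discontinuous and scale invariant.
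3. Coresets for the geometric median approximate the values or the near-minimizers of the convex objective [Afshani and Schwiegelshohn (2024), Carmel, Krauthgamer and Petruschka (2026)]. Here we approximate its gradient uniformly.

We call $P$ *$A$-doubling*, and write $P\in\mathscr D_A$, if $P(B(x,2r))\le A\,P(B(x,r))$ for all $x\in\operatorname{supp}P$ and $r>0$. Uniform distributions on convex bodies and on compact smooth surfaces are doubling. For fixed $d$, $h$ and $A\ge6$, we prove that
$$\sup_{P\in\mathscr D_A}n\Delta_n(P)\asymp\begin{cases}(\log n)^{1/2},& h=|\cdot|,\ d\ge2,\\ \log n,& h\text{ not Euclidean},\ d\ge3.\end{cases}$$
The second line also holds for the supremum over all $P$. In the Euclidean case, that supremum is $O((\log n)^{2/3})$. For $d\ge 3$, the spatial quantiles are therefore the only quantiles of this family, up to a linear change of variables, that beat the order $(\log n)/n$ uniformly in $P$.

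Section 2 treats general norms, Section 3 treats the Euclidean norm, and the proofs are in the Appendix. The lower bounds follow a path down a tree, as do the discrepancy bounds of Bansal, Jiang, Meka, Singla and Sinha (2022) and Kunisky (2023). The Euclidean upper bounds rest on a weighted energy inequality. Its weight comes from the work of Mayboroda and Maz'ya (2009, 2014) on polyharmonic equations in arbitrary domains.

**2. $M$-distribution functions generated by general norms.** Constants $c,C>0$ depend only on $d$ and $h$, unless stated otherwise.

THEOREM 2.1. *For all $P$ and $n\ge2$, $\Delta_n(P)\le C(\log n)/n$.*

The matching example uses three points, each of which pushes the next in the same direction $v$.

PROPOSITION 2.2. *If $d\ge3$ and $h$ is not Euclidean (that is, not induced by an inner product), then there exist $v$ and points $a_1,a_2,a_3$ of the unit ball such that*
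$$\langle v,H(a_1-a_2)\rangle>0,\qquad\langle v,H(a_2-a_3)\rangle>0,\qquad\langle v,H(a_3-a_1)\rangle>0.$$

No such triangle exists for $h=|\cdot|$, since the three differences sum to zero.

EXAMPLE 2.3. Let $b\in\{2,3\}$. For each word $\alpha$ in $b$ letters, choose $b$ points $a_{\alpha,i}$ in the closed unit ball, at mutual distances at least $a_0>0$. Put
$$\lambda:=\min(a_0/100,\,9^{-16}),\qquad r_k:=\lambda^{k^2},\qquad c_\varnothing:=0,\qquad c_{\alpha i}:=c_\alpha+r_{|\alpha|}a_{\alpha,i}.$$
The associated *Cantor measure* is the law of the limit of $c_\alpha$ along an infinite word with independent uniform letters. It is nonatomic and $b$-doubling, as we check in the Appendix. Let $P^\triangle$ be the Cantor measure with $b=3$ and $a_{\alpha,i}=a_i$ from Proposition 2.2.

THEOREM 2.4. *If $d\ge3$ and $h$ is not Euclidean, then $\Delta_n(P^\triangle)\ge c(\log n)/n$ for infinitely many $n$. For every large $n$, the same bound holds for some $P\in\mathscr D_6$.*

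**3. Spatial distribution functions.** In this section $h=|\cdot|$ and $d\ge2$. The univariate rate still fails, but by a smaller factor.

EXAMPLE 3.1. Use the letters $+$ and $-$, and fix an orthonormal pair $(e_\varnothing,v_\varnothing)$. Put $\theta_k:=\arcsin2^{-j}$ for $4^j\le k<4^{j+1}$, and $\theta_0:=0$. For $|\alpha|=k$, define
$$e_{\alpha\pm}:=e_\alpha\cos\theta_k\mp v_\alpha\sin\theta_k,\qquad v_{\alpha\pm}:=v_\alpha\cos\theta_k\pm e_\alpha\sin\theta_k.$$
Let $P^\wedge$ be the Cantor measure with $a_{\alpha,\pm}=\pm e_\alpha$. The two halves of each cluster are tilted in opposite directions.

THEOREM 3.2. *For infinitely many $n$, $\Delta_n(P^\wedge)\ge c(\log n)^{1/2}/n$. For every large $n$, the same bound holds for some $P\in\mathscr D_6$.*

The main step toward the upper bounds is a rounding theorem for arbitrary configurations of points.

THEOREM 3.3. *Let $w$ be a signed measure with integer total mass on a set $Y$ of $N\ge2$ points. There is an integer-valued signed measure $z$ on $Y$, with the same total mass, such that $\|F_{z-w}\|\le C(\log N)^{1/2}$.*

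To obtain a sample, the multiplicities must also be nonnegative. For doubling measures, this costs only a constant factor.

THEOREM 3.4. *If $P\in\mathscr D_A$ and $n\ge2$, then $\Delta_n(P)\le C(d,A)(\log n)^{1/2}/n$.*

THEOREM 3.5. *For all $P$ and $n\ge2$, $\Delta_n(P)\le C(\log n)^{2/3}/n$.*

Theorems 2.4 and 3.5, with a linear change of variables, give the following characterization.

COROLLARY 3.6. *A smooth strictly convex norm on $\mathbb R^d$, $d\ge3$, is Euclidean if and only if $\sup_P\Delta_n(P)=o((\log n)/n)$.*

REMARKS. These results also concern quantiles. For nonatomic $P$, $\|F_{P_n}-F_P\|$ equals the supremum of $|F_P(s)-t|$ over all $t$ and all $(M,t)$-quantiles $s$ of $P_n$. This follows from (A.2) below, because $\partial h(0)$ is the convex hull of the range of $H$.

The lower bounds use the restriction of the sample to $\operatorname{supp}P$. Two questions remain open. In the Euclidean case without doubling, we place the exponent of $\log n$ only between $1/2$ and $2/3$. We also do not determine the order for non-Euclidean norms in the plane.

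## APPENDIX

**Notation.** Balls $B(x,r)$ are open and Euclidean. A signed measure is *neutral* if its total mass is zero. The map $H$ is odd and homogeneous of degree $0$. Hence, for $x\ne0$,
$$|\nabla^jH(x)|\le C_j|x|^{-j},\qquad |H(x)-H(x')|\le C|x-x'|/|x|.\tag{A.1}$$
By dominated convergence, for $u\ne0$,
$$F_\mu(x\pm\varepsilon u)\to F_\mu(x)\pm\mu\{x\}H(u)\quad\text{as }\varepsilon\downarrow0.\tag{A.2}$$
In particular, $|\mu\{x\}|\le C\|F_\mu\|$, with $C=1$ if $h=|\cdot|$. Also, any finite set may be omitted from the supremum that defines $\|F_\mu\|$.

**Facts on convexity and energy.** Besides the Azuma and Gaussian concentration inequalities, we use three known results.

1. *The Blaschke–James theorem* [James (1947)]. Let $d\ge3$. Suppose that for each $v\ne0$ there is a hyperplane through $0$ whose points $x$ satisfy $h(x+tv)\ge h(x)$ for all real $t$. Then $h$ is Euclidean.
2. *The Shapley–Folkman lemma* [Starr (1969)]. If $A_i\subset\mathbb R^M$, each point of $\sum_i\operatorname{conv}A_i$ is a sum of points $a_i\in\operatorname{conv}A_i$ with $a_i\in A_i$ for all but at most $M$ indices.
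3. *The energy form* [see Székely and Rizzo (2013)]. On finitely supported neutral measures, $[\mu,\nu]:=-\iint|x-x'|\,\mu(dx)\nu(dx')$ is an inner product. Moreover, $\mathscr E(\mu):=[\mu,\mu]=c_d\int|\tilde\mu(\lambda)|^2|\lambda|^{-d-1}d\lambda$, where $\tilde\mu$ is the Fourier transform. Note that $\mathscr E(\delta_x-\delta_y)=2|x-y|$.

**Proofs of the main results.** The first lemma combines a separating sphere, chosen as in Har-Peled (2011), with expansions of the kind used by Greengard and Rokhlin (1987).

LEMMA A.1. *On any set $X$ of $m\ge m_0(d)$ points, there is a space $V$ of neutral measures with $\dim V\ge m/2$ and $\|F_u\|\le C\max_x|u\{x\}|$ for $u\in V$.*

PROOF. We impose linear conditions on $u$ recursively, and none on sets of at most $m_0$ points. Assume that $\max|u\{x\}|\le1$ and $m>m_0$, and put $\eta:=m^{-1/4d}$.

Let $\bar B(c,r)$ be a smallest ball containing at least $\gamma m$ points. Covering $\bar B(c,3r)$ by balls of radius $r/2$ shows that it contains at most $m/2$ points if $\gamma=\gamma(d)$ is small. Choose $\rho\in[r,2r]$ such that the shell $\rho<|x-c|<\rho(1+2\eta)$ contains $O(\eta m)$ points. Let $I$ and $O$ be the sets of points inside and outside this shell.

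Cover $\bar B(c,\rho(1+\eta))$ by $O(m^{1/2})$ cubes of side $\rho\eta^2$. On each cube, require that the moments of $u|_I$ of degree less than $8d$ vanish. Require the same of the Taylor coefficients of $F_{u|_O}$ at the center of the cube. These are $O(m^{1/2})$ conditions.

By (A.1), each point contributes a Taylor remainder $O(\eta^{8d})=O(m^{-2})$. Hence $|F_{u|_O}(s)|\le C/m$ if $|s-c|\le\rho(1+\eta)$, and $|F_{u|_I}(s)|\le C/m$ otherwise.

Repeat the construction on $X\setminus O$ and $X\setminus I$. Their sizes $m',m''$ lie in $[\gamma m,(1-\gamma)m]$, and $m'+m''\le m+Cm^{1-1/4d}$. For a given $s$, the errors along one branch are dominated by a geometric series, and the final set contributes at most $Cm_0$.

It remains to count the conditions. For $\beta:=1-1/8d$, we have $m'^\beta+m''^\beta\ge(1-\gamma)^{\beta-1}m^\beta$. If $m_0$ is large, induction shows that at most $m/2-m^\beta$ conditions are imposed whenever $m\ge\gamma m_0$. This leaves room for neutrality. □

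We use the lemma through the extreme point argument of Beck and Fiala (1981).

LEMMA A.2. *Let $w\ge0$ be finitely supported, let $N\ge2m_0$, and let at most $N/8$ functions be given. There is $w'\ge0$, carried by at most $N$ atoms of $w$, with the same mass and the same integrals of these functions, such that $\|F_{w'-w}\|\le Cw(\mathbb R^d)/N$.*

PROOF. Suppose there are $m>N$ atoms. Apply Lemma A.1 to the $\lceil m/2\rceil$ lightest, whose weights are at most $2w(\mathbb R^d)/m$. The additional conditions leave a space of dimension at least $m/8$. An extreme point $u$ of its subset $\{|u|\le w\}$ satisfies $|u|=w$ at $m/8$ or more atoms. So one of $w\pm u$ has at most $15m/16$ atoms. Iterate and sum the errors $Cw(\mathbb R^d)/m$. □

PROOF OF THEOREM 2.1. We may assume that $n$ is large. First we discretize $P$. Keep its atoms of mass greater than $\eta$. The remainder gives mass at most $2\eta$ to all balls of some radius $r$. Move it to a finite subset of $\operatorname{supp}P$ so that all but mass $\eta$ travels at most $\eta r$. By (A.1), $F_P$ changes by $O(\eta)$. Taking $\eta=1/n$ and using Lemma A.2, we get
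$$w\ge0\text{ of mass }n,\text{ on at most }n\text{ points of }\operatorname{supp}P,\text{ with }\|F_{w-nP}\|\le C.\tag{A.3}$$

Apply Lemma A.1 to the atoms with fractional weights. An extreme point of $\{u\in V:\lfloor w\rfloor\le w+u\le\lceil w\rceil\}$ makes at least half of these weights integers, with error at most $C$. After $O(\log n)$ steps, fewer than $m_0$ fractional weights remain. Round them, keeping their sum. □

PROOF OF PROPOSITION 2.2. Suppose there is no such triangle. Fix $v\ne0$ and consider the open cone $U:=\{x:\langle v,H(x)\rangle>0\}$, which contains $v$. Then $U+U$ misses both $-U$ and $0$.

Suppose that $x\in U+U$ and $\langle v,H(x)\rangle=0$. Strict convexity gives $x-tv\in-U$ for $t>0$. This is impossible, since $U+U$ is open. Hence $U+U\subset U$, and $U$ is convex.

A hyperplane through $0$ separates $U$ from $-U$. Its points satisfy $\langle v,H(x)\rangle=0$, and therefore $h(x+tv)\ge h(x)$ for all $t$. By the Blaschke–James theorem, $h$ is Euclidean. □

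PROOF OF THEOREMS 2.4 AND 3.2. Let $P$ be a Cantor measure with support $S$, and let $S_\alpha\subset B(c_\alpha,2r_{|\alpha|})$ be the cluster of the word $\alpha$. For $|\alpha|=k\ge1$, both $S_\alpha$ and $c_\alpha$ are at distance at least $a_0r_{k-1}/2\ge50r_k$ from $S\setminus S_\alpha$.

Given $x\in S$ and $r>0$, take the least $k$ with $4r_k<r$. Then $B(x,r)$ contains the $k$th cluster of $x$. If $k\ge1$, the set $B(x,2r)\cap S$ lies in its parent. Thus $P\in\mathscr D_b$.

For large $J$, put $t:=3^J/2$ for $P^\triangle$ and $t:=2^J/3$ for $P^\wedge$. Let $\nu$ be a sum of at most $6t$ unit masses in $S$, and put $\mu:=\nu-tP$ and $K:=\|F_\mu\|$. We claim that
$$K\ge cJ\ \text{ for }P^\triangle,\qquad K\ge cJ^{1/2}\ \text{ for }P^\wedge.\tag{A.4}$$

The first assertions of the theorems then follow with $n=\lceil t\rceil$. For an arbitrary large $n$, choose $J$ with $n/6\le t\le n/2$. Put $P':=(t/n)P+(1-t/n)\delta_{x_0}$, where $|x_0|=20$, so that $P'\in\mathscr D_6$. Any sample from $P'$ satisfies $n(P_n-P')=\mu+q\delta_{x_0}$ with $\mu$ as above. By (A.2), $K\le C\|F_{\mu+q\delta_{x_0}}\|$, which gives the second assertions.

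To prove (A.4), define
$$q_\alpha:=\mu(S_\alpha),\qquad E_\alpha:=\int_{S\setminus S_\alpha}H(c_\alpha-x)\,\mu(dx).$$
The choice of $t$ gives $|q_\alpha|\ge1/3$ for $|\alpha|\le J$. Let $J/16\le k=|\alpha|\le J$. The total variation of $\mu$ is $O(3^J)$ and $\lambda^k\le9^{-J}$. So (A.1) gives
$$E_{\alpha i}=E_\alpha+\sum_{l\ne i}q_{\alpha l}H(a_{\alpha,i}-a_{\alpha,l})+O(3^{-J}).\tag{A.5}$$
Similarly, for a unit vector $u$,
$$F_\mu\big(c_\alpha\pm(r_kr_{k-1})^{1/2}u\big)=E_\alpha\pm q_\alpha H(u)+O(3^{-J}).$$
Consequently,
$$1/3\le|q_\alpha|+|E_\alpha|\le CK.\tag{A.6}$$

*The measure $P^\triangle$.* The matrix $\Gamma_{il}:=\langle v,H(a_i-a_l)\rangle$ is antisymmetric of rank 2. Its kernel is spanned by the strictly positive probability vector $\pi$ proportional to $(\Gamma_{23},\Gamma_{31},\Gamma_{12})$. If $\sum y_i=0$ and $y\ne0$, then $\Gamma y\ne0$ and $\langle\pi,\Gamma y\rangle=0$. By compactness, $\max_i(\Gamma y)_i\ge c\max_i|y_i|$ for such $y$.

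Apply this to $y_i:=q_{\alpha i}-\pi_iq_\alpha$. By (A.5), some child $\alpha i$ satisfies
$$\langle v,E_{\alpha i}-E_\alpha\rangle\ge c\Big(|q_{\alpha i}|-|q_\alpha|+\frac{1-\max_l\pi_l}3\Big)-C3^{-J}.$$
Follow such children from level $\lceil J/2\rceil$ to level $J$. The sum telescopes, and (A.6) yields $K\ge cJ$.

*The measure $P^\wedge$.* Choose $j$ with $4^{j+1}\le J<4^{j+2}$, and put $\tau:=2^{-j}$. On the levels from $4^j$ to $4^{j+1}$, define
$$X_\alpha:=\langle e_\alpha,E_\alpha\rangle,\qquad V_\alpha:=\langle v_\alpha,E_\alpha\rangle+\tau q_\alpha.$$
Here (A.5) reads $E_{\alpha\pm}=E_\alpha\pm q_{\alpha\mp}e_\alpha+O(3^{-J})$. Using $q_{\alpha+}+q_{\alpha-}=q_\alpha$ and (A.6), we get
$$V_{\alpha\pm}=V_\alpha\pm\tau X_\alpha+O(K\tau^2),\qquad X_{\alpha\pm}=X_\alpha\pm q_{\alpha\mp}+O(K\tau).$$
Up to $O(K\tau^2)$, the largest increment of $V$ over two generations is therefore
$$\tau\max\big(X_\alpha+|X_\alpha+q_{\alpha-}|,\ -X_\alpha+|X_\alpha-q_{\alpha+}|\big)\ge\tau|q_\alpha|/2\ge\tau/6.$$
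There are $\frac32\tau^{-2}$ such double steps. Hence $CK\ge1/(4\tau)-CK$, which completes the proof of (A.4). □

From now on, $h=|\cdot|$.

LEMMA A.3. *For a set $X$ of $N\ge2$ points, there is a set $X^*$ of at most $N^C$ points, disjoint from $X$, such that $\|F_\mu\|\le2\max_{X^*}|F_\mu|$ for all signed measures $\mu$ on $X$.*

PROOF. Consider the signs of $(s-x)^{(i)}$ and $((s-x)^{(i)})^2-a^2|s-x|^2$, where $x\in X$ and $a\in[0,1]$ is a multiple of $1/(2dN)$. They determine each $H(s-x)$ to within $1/(2N)$. By (A.2), they determine $F_\mu(s)$ to within $\|F_\mu\|/2$.

These $O(N^2)$ functions are affine in the $2d$ variables $s^{(i)},(s^{(i)})^2$, so they have $O(N^{4d})$ sign patterns. Take one point for each pattern that occurs outside $X$. □

The next lemma is the weighted energy inequality. Fix a smooth $\eta\ge0$ supported in $[1/2,1]$, with integral 1. Fix also a smooth $\zeta$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[1/14,\infty)$. Given points $s\ne y$, put
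$$\omega(x):=|s-y|+|x-y|,\qquad\chi_t:=\eta(\omega/t),\qquad\tau^\circ:=\tau-\tau(\mathbb R^d)\delta_y,$$
$$\bar F_\mu(s):=\int\zeta\Big(\frac{|s-x|}{|s-y|}\Big)H(s-x)\,\mu(dx).$$

LEMMA A.4. *Let $\mu$ be finitely supported and neutral, and let $W:=[\mu,(\mu/\omega)^\circ]$. Then*
$$\text{(i)}\ \ |\bar F_\mu(s)|^2\le CW,\qquad\qquad\text{(ii)}\ \ \int_0^\infty\mathscr E\big((\chi_t\mu)^\circ\big)\frac{dt}{t^2}\le CW.$$

PROOF. We may take $y=0$ and $|s|=1$. By adding a coordinate if necessary, we may also assume that $d=2p-1\ge3$. Write $r=|x|$ and $r'=|x'|$.

The kernel $k(x,x'):=r+r'-|x-x'|$ satisfies $\iint k\,d\tau\,d\tau'=[\tau^\circ,\tau'^\circ]$. So $k$ is positive semidefinite, and so is its pointwise square, by Schur's product theorem. A direct calculation gives the key identity
$$(r+r')\,k=rr'+\langle x,x'\rangle+k^2/2.$$
With $\sigma:=\mu/\omega$, we have $2W=\iint(2+r+r')k\,d\sigma\,d\sigma$. Therefore
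$$2W=\Big(\int r\,d\sigma\Big)^2+\Big|\int x\,d\sigma\Big|^2+\frac12\iint k^2\,d\sigma\,d\sigma+2\mathscr E(\sigma^\circ),\tag{A.7}$$
and all four terms are nonnegative. The Fourier formula for $\mathscr E$ also gives
$$\Big|\int\varphi\,d\tau^\circ\Big|^2\le C\,\mathscr E(\tau^\circ)\int|\nabla^p\varphi|^2dx\tag{A.8}$$
for continuous, compactly supported $\varphi$ in the Sobolev space $W^{p,2}$.

(i) Let $\varphi(x):=\omega(x)\zeta(|s-x|)H(s-x)+x$. For $r\le2$ and $j\ge1$, we have $|\nabla^j\varphi|\le Cr^{1-j}$. For $r\ge2$,
$$\varphi(x)=H(s-x)+r\big(H(s-x)-H(-x)\big),$$
so $|\nabla^j\varphi|\le Cr^{-j}$ for $j\ge0$. After a smooth cutoff far from the support of $\mu$, (A.8) applies with $\int|\nabla^p\varphi|^2\le C$. Now
$$\bar F_\mu(s)=\int\varphi\,d\sigma^\circ+\varphi(0)\sigma(\mathbb R^d)-\int x\,d\sigma.$$
Neutrality of $\mu$ means that $\sigma(\mathbb R^d)=-\int r\,d\sigma$. By (A.7), each of the three terms is $O(W^{1/2})$.

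(ii) Put $\beta(u):=u\eta(u)$ and $m(x,x'):=\int_0^\infty\beta(\omega(x)/t)\beta(\omega(x')/t)\,dt$. The integral in (ii) equals $\iint km\,d\sigma\,d\sigma$. By Schur's theorem and (A.7), it suffices to show that $C(k+1)-m$ is positive semidefinite.

For a finitely supported $\tau$, define
$$a(t):=\int\beta(\omega/t)\,d\tau,\qquad\Phi(u):=\int_0^\infty a(t)\beta(u/t)\,dt,\qquad\varphi:=\Phi(\omega).$$
Then $\varphi$ has compact support, and $\iint m\,d\tau\,d\tau=\|a\|_2^2=\int\varphi\,d\tau$. The Cauchy–Schwarz inequality gives $|\Phi^{(j)}(u)|^2\le Cu^{1-2j}\int_u^{2u}a^2$. Hence $|\varphi(0)|\le C\|a\|_2$ and
$$|\nabla^p\varphi|^2\le C\sum_{j=1}^p|\Phi^{(j)}(\omega)|^2r^{2j-2p}\le Cr^{1-d}\omega^{-1}\int_\omega^{2\omega}a^2.$$
Integration in polar coordinates yields $\int|\nabla^p\varphi|^2\le C\|a\|_2^2$. By (A.8),
$$\|a\|_2^2=\int\varphi\,d\tau^\circ+\varphi(0)\tau(\mathbb R^d)\le C\|a\|_2\big(\mathscr E(\tau^\circ)+\tau(\mathbb R^d)^2\big)^{1/2}.$$
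This is the required inequality. □

PROOF OF THEOREM 3.3. Order the edges of a minimum spanning tree of $Y$ by their lengths, $\ell_1\le\dots\le\ell_{N-1}$. Let $b_j$ be the difference of the unit masses at the ends of the $j$th edge. Let $b_j^*$ be the unnormalized Gram–Schmidt vectors of $b_1,b_2,\dots$ for $[\cdot,\cdot]$, so that $\mathscr E(b_j^*)\le2\ell_j$. We claim that
$$\|F_\mu\|^2\le C\sum\xi_j^2\quad\text{for }\mu=\sum\xi_jb_j^*.\tag{A.9}$$

Fix $s\notin Y$ and let $y$ be a nearest point of $Y$. Then $\bar F_\mu(s)=F_\mu(s)$. The tree joins $y$ to any $x\in Y$ by edges of length at most $|x-y|$. Hence $(\chi_t\mu)^\circ$ lies in the span of $\{b_j:\ell_j\le t\}$. The projection of $\mu$ on this span is $\mu_t:=\sum_{\ell_j\le t}\xi_jb_j^*$, and
$$\int_0^\infty\mathscr E(\mu_t)\,t^{-2}dt=\sum\xi_j^2\,\mathscr E(b_j^*)/\ell_j\le2\sum\xi_j^2.$$
Since $\int_0^\infty\chi_t\,t^{-2}dt=1/\omega$, Lemma A.4(ii) gives
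$$W=\int_0^\infty[\mu_t,(\chi_t\mu)^\circ]\,t^{-2}dt\le C\Big(W\sum\xi_j^2\Big)^{1/2}.$$
Lemma A.4(i) now proves (A.9).

We finish with randomized nearest-plane rounding [Babai (1986), Klein (2000)]. Start with any integer-valued $z$ of the correct mass. For $j=N-1,\dots,1$, add to $z$ a random integer multiple of $b_j$, chosen so that the coefficient $\xi_j$ of $b_j^*$ in $z-w$ lies in $[-1,1]$ and has conditional mean $0$. Later steps do not change $\xi_j$.

By (A.9), $\sum_j|F_{b_j^*}(s)|^2\le C$ for every $s$. Azuma's inequality gives $\Pr\{|F_{z-w}(s)|>x\}\le2d\,e^{-cx^2}$. A union bound over the set $Y^*$ of Lemma A.3 completes the proof. □

LEMMA A.5. *Let finitely many measures $\nu_i\ge0$ of mass at most $1$ be carried by cells $C_i\subset\bar B(x_i,\rho_i/4)$, and let at most $d+1$ bounded Borel functions be given. There are measures $\nu_i'\ge0$ on $C_i$, with the same masses, such that all but at most $M=M(d)$ of them are point masses. Moreover, $\sigma:=\sum(\nu_i'-\nu_i)$ annihilates the given functions, and for all $s$,*
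$$|F_\sigma(s)|\le C\sum_{j\in\mathbb Z}\vartheta_j+C\sum_i(\rho_i/r_i)^{d+2}.\tag{A.10}$$
*Here $r_i:=\rho_i+|s-x_i|$ and $\vartheta_j:=\max\{\rho_i/r_i:2^{j-1}<r_i\le2^j\}$, with $\max\varnothing:=0$.*

PROOF. Translate so that all $x_i$ lie in one dyadic cube. Call a cell *unresolved* while its measure is not a point mass. We process the dyadic cubes $Q$ in order of increasing side $\ell$.

At $Q$, take the unresolved cells with $x_i\in Q$ and $\rho_i\le\ell$. By the Shapley–Folkman lemma, we can resolve all but $M$ of them. This can be done while preserving the mass of each cell, the total moments of degree at most $d+1$, and the total integrals of the given functions. Eventually, at most $M$ cells are unresolved.

Fix $s$. Call $Q$ *far* if $\operatorname{dist}(s,Q)\ge\ell$, and *near* otherwise. Say that cell $i$ has class $j$ if $2^{j-1}<r_i\le2^j$.

At a far cube, subtract from $H(s-\cdot)$ its Taylor polynomial of degree $d+1$. Since each cell keeps its mass, cell $i$ contributes at most $C\rho_i\ell^{d+1}r_i^{-d-2}$. The contributions with $\rho_i>\ell/2$ are covered by the second sum in (A.10). At most $2^dM$ other cells take part at $Q$. Cells of class $j$ occur in $O((2^j/\ell)^d)$ far cubes of each side $\ell\le2^j$. These other cells therefore contribute at most $C\vartheta_j\sum_{\ell\le2^j}\ell2^{-j}\le C\vartheta_j$ for each class.

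The parent of a near cube is near. So the changes of cell $i$ at near cubes telescope, and together they contribute at most $C\rho_i/r_i$. Fix a power of two $\kappa$ with $\kappa(1+\sqrt d)\le1/4$. Cells of class $j$ with $\rho_i>\kappa2^j$ are again covered by the second sum. For any other cell of class $j$, the cube of side $\kappa2^j$ containing $x_i$ is far. The cell changes at a near cube only if it is still unresolved after that far cube. There are $O(1)$ such cells in each class. □

PROOF OF THEOREM 3.4. We may assume that $A\ge2$ and that $n$ is large. Constants may now depend on $A$. For $0<\varepsilon<1$, the function
$$\rho(x):=\sup\{r\ge0:P(B(x,r))\le\varepsilon\}$$
is 1-Lipschitz. Its zeros are atoms of mass at least $\varepsilon$, which we keep.

Choose a maximal disjoint family of balls $B(x_i,\rho_i/10)$ with $x_i\in\operatorname{supp}P$ and $\rho_i:=\rho(x_i)>0$. Each has mass at least $A^{-4}\varepsilon$. By maximality and the Lipschitz property, the balls $B(x_i,\rho_i/4)$ cover the rest of the support. We can thus partition it into cells $C_i\subset B(x_i,\rho_i/4)$ with $A^{-4}\varepsilon\le P(C_i)\le\varepsilon$.

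We show that the right side of (A.10) is bounded. By disjointness, the sum of $(\rho_i/r_i)^d$ over one class is bounded, so it suffices to bound $\sum\vartheta_j$. Put $m_j:=P(B(s,2^{j+1}))$. If cell $i$ has class $j$, then
$$B(x_i,2\rho_i)\subset B(s,2^{j+1})\subset B(x_i,2^{j+2}).$$
Thus $\varepsilon<m_j\le C\varepsilon\,\vartheta_j^{-\log_2A}$ for each nonempty class.

Suppose that a class $j'\le j-5$ is also nonempty. Then $\rho_i\le|s-x_i|+2^{j'+1}$, which forces $|s-x_i|\ge2^{j-3}$. The ball $B(x_i,2^{j-4})$ then lies in $B(s,2^{j+1})\setminus B(s,2^{j'+1})$ and has mass at least $A^{-6}m_j$. Hence $m_{j'}\le(1-A^{-6})m_j$. So $m_j$ grows geometrically along the nonempty classes, and $\sum\vartheta_j\le C$.

Apply Lemma A.5 to the measures $\varepsilon^{-1}P|_{C_i}$, and collapse the last $M$ cells arbitrarily. This gives a probability measure $P'$ on $\operatorname{supp}P$, consisting of atoms of mass at least $A^{-4}\varepsilon$, with $\|F_{P'-P}\|\le C\varepsilon$.

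Take $\varepsilon:=A^4C_0(\log n)^{1/2}/n$, where $C_0\ge1$ is the constant of Theorem 3.3. Then $P'$ has at most $n$ atoms. Round $nP'$ by that theorem. By (A.2), each weight changes by at most $C_0(\log n)^{1/2}$, so all weights remain nonnegative. □

Without doubling, the construction leaves some light atoms, and we need two more lemmas. Let $n$ be large, and put
$$L:=\log n,\qquad N:=\lceil(\log L)^{d+1}\rceil,\qquad T:=\lceil L^{1/3}\rceil.$$
Let $1\le K\le L$. The constants below do not depend on $K$.

LEMMA A.6. *There is $w\ge0$ of mass $n$, on at most $n$ points of $\operatorname{supp}P$, such that $\|F_{w-nP}\|\le CK$ and the following holds. The set $Y$ of its atoms of weight at least $K$ is nonempty and, with $\ell(s):=\operatorname{dist}(s,Y)$, each ball $B(s,\ell(s)/14)$ contains at most $CN$ atoms.*

PROOF. Start with a measure $w_0$ as in (A.3). Put $\varepsilon:=C_1NK$, with $C_1$ chosen below, and $\rho(x):=\sup\{r\ge0:w_0(B(x,r))\le\varepsilon\}$. Keep the atoms at which $\rho=0$.

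As before, a maximal disjoint family of balls $B(x_i,\rho_i/50)$ centered at atoms gives a partition of the other atoms into cells $C_i\subset B(x_i,\rho_i/16)$. Let $c_i$ be a coordinatewise median of the restriction of $w_0$ to $B(x_i,n^3\rho_i)$.

By Lemma A.2, reduce each cell to at most $N$ atoms. Preserve the integral of $H(c_i-\cdot)$ and the moments of degree at most $p:=\lceil3\log_2L\rceil$. The change $\sigma_i$ satisfies $\|F_{\sigma_i}\|\le C\varepsilon/N$. Let $w:=w_0+\sum\sigma_i$.

Fix $s$. Only $O(1)$ cells have $|s-x_i|\le\rho_i/2$. Group the others into dyadic shells $r/2<|s-x_i|\le r$. The function $H(s-\cdot)$ is holomorphic and bounded on the complex ball with center $x_i$ and radius $|s-x_i|/4$. Hence $|F_{\sigma_i}(s)|\le C\varepsilon2^{-p}(\rho_i/r)^d$. By disjointness, each shell contributes at most $C\varepsilon L^{-3}$.

Call a shell *good* if $w_0(B(s,r/n^2))>w_0(B(s,n^4r))/2$. In a good shell, $|F_{\sigma_i}(s)|\le Cw_0(C_i)/n^2$. If $\rho_i<r/n^2$, this follows from neutrality. Otherwise $|c_i-s|\le\sqrt d\,r/n^2$, and it follows from $F_{\sigma_i}(c_i)=0$.

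For a nonempty shell, $1\le w_0(B(s,n^4r))\le n$. Split the dyadic radii into $O(L)$ progressions with ratio at least $n^6$. Along each progression, this mass at least doubles at every shell that is not good. So there are $O(L^2)$ such nonempty shells, and the total error is $O(\varepsilon/N)$.

Next, let $s'$ minimize $\rho(x)+|x-s|/4$. Then $|s'-s|\le4\rho(s)$ and $\rho(s')\le\rho(s)$. If $\rho(s')=0$, then $s'\in Y$. Otherwise, $\rho$ lies between $\rho(s')/2$ and $3\rho(s')$ on $B(s',2\rho(s'))$. This ball has $w_0$-mass greater than $\varepsilon$ and meets at most $C_1=C_1(d)$ cells. One of these cells has mass at least $NK$, so it contains a point of $Y$.

In both cases $\ell(s)\le7\rho(s)$. Finally, $B(s,\rho(s)/2)$ meets $O(1)$ cells. □

Fix this $w$, and call its atoms outside $Y$ *light*. A *move* adds a neutral measure on the atoms of $w$, keeping each light weight between the floor and the ceiling of its current value. The weights on $Y$ are unrestricted. The *cost* of a move $\sigma$ is $\|F_\sigma\|$. The next proof projects a Gaussian vector onto a box, in the spirit of Rothvoss (2017), but uses the energy metric.

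LEMMA A.7. *Let $n^{O(1)}$ sets be given, each consisting of at most $e^{2T}$ light atoms. There is a move of cost $O(L^{2/3})$ after which each set has $O(L^{2/3})$ atoms of fractional weight.*

PROOF. Let $Z$ be the set of light atoms of fractional weight, and let $y(x)\in Y$ be nearest to $x$. For $u\in\mathbb R^Z$, let $\mu(u)$ be the component of $\sum u_x(\delta_x-\delta_{y(x)})$ orthogonal, for $[\cdot,\cdot]$, to all neutral measures on $Y$. Write $\mathscr E(\mu(u))=\langle Gu,u\rangle$. Then $G_{xx}\le2\ell(x)$, and
$$(Gu)_x=[\mu(u),\delta_x-\delta_y]\quad\text{for every }y\in Y.$$

Put $\Gamma:=G+\operatorname{diag}(\ell(x))$. The admissible $u$ form a box $D$ with unit sides and with $0$ in its interior. In one *round*, we add $\mu(u)$, where
$$u:=\arg\max_{u'\in D}\big\{\langle a,u'\rangle-\tfrac12\langle\Gamma u',u'\rangle\big\},\qquad a_x:=\lambda_x+4\ell(x)g_x,$$
and $g$ is standard Gaussian. The expected maximum is a coercive function of $\lambda$ with gradient $\mathbb Eu$. We choose $\lambda$ to minimize it, so that $\mathbb Eu=0$.

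Let $g,g'$ give $u,u'$, and put $v:=u-u'$. The optimality conditions in coordinate $x$ imply
$$(Gv)_xv_x\le4\ell(x)(g_x-g_x')v_x-\ell(x)v_x^2\le4\ell(x)(g_x-g_x')^2.$$
For $s\notin Y$, apply Lemma A.4 to $\mu(v)$ with $y\in Y$ nearest to $s$. Since $\ell(x)\le\omega(x)$,
$$W=\sum_{x\in Z}(Gv)_xv_x/\omega(x)\le4|g-g'|^2.$$
So $\bar F_{\mu(u)}(s)$ is a centered, $C$-Lipschitz function of $g$. It is therefore sub-Gaussian with variance parameter $O(1)$.

Next fix $I\subset Z$ and condition on $g_x$ for $x\notin I$. Let $V(u_I)$ be the minimum of $\frac12\langle\Gamma u,u\rangle-\sum_{x\notin I}a_xu_x$ over the admissible values of the other coordinates. Both $V$ and $\frac12\langle\Gamma_{II}u_I,u_I\rangle-V$ are convex. Thus $\nabla V$ is Lipschitz and, by Hadamard's inequality, its Jacobian determinant is at most $\det\Gamma_{II}\le\prod_I3\ell(x)$.

If all weights in $I$ stay fractional, then $a_I=\nabla V(u_I)$. By the area formula, this has probability at most $(3/(4\sqrt{2\pi}))^{|I|}\le e^{-|I|}$.

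Perform $3T$ rounds, updating $Z$ each time, and let $\sigma$ be the total move. Then $\bar F_\sigma(s)$ is sub-Gaussian with variance parameter $O(T)$. By Lemma A.6, $|F_\sigma(s)-\bar F_\sigma(s)|\le CN$. By Lemma A.3, the cost is $O((TL)^{1/2})$ with probability at least $3/4$.

A given set retains $k$ fractional weights with probability at most $e^{2Tk}e^{-3Tk}$. Take $k=\lceil CL/T\rceil$ and apply a union bound. □

PROOF OF THEOREM 3.5. We first make all light weights integers by moves of total cost $O(L^{2/3})$.

Use nested grids of cubes with sides $R_k:=n^{4k}$, $k\in\mathbb Z$. Assign a light atom $x$ with $R_k<\ell(x)\le R_{k+1}$ to the cube of level $k+2$ that contains it. A random shift of the grids lets us assume that every such $x$ is at distance at least $R_j/n^2$ from the boundary of its cube of level $j$, for $j=k+2,k+3$. Put $m(Q):=|Y\cap Q|$. This is positive for every cube with assigned atoms.

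Errors of size $O(n^{-2})$ per atom will be called negligible. If $x$ is assigned to $Q$, then transferring at most unit mass between $x$ and a point within distance $2\ell(x)$ has a negligible effect at all $s\notin Q$.

*Step 1: at most $M$ fractional weights per cube.* The *core* of a cube $Q$ of level $k+2$ is a subcube of level $k-1$ containing more than half of $Y\cap Q$, if one exists. A cube with assigned atoms is *active at $s$* if $s$ lies in it but not in its core. Along the cubes containing $s$, the count $m$ at least halves within three levels below each active cube. So $O(L)$ cubes are active at $s$.

By Lemma A.6, a ball of radius $r\ge\ell$ contains $O(N(r/\ell)^d)$ light atoms with $\ell/2<\ell(x)\le\ell$. Let $I(s)$ consist of the atoms assigned to cubes active at $s$ that satisfy $|s-x|\le L^2\ell(x)$. Then $|I(s)|\le CNL^{2d+2}\le e^{2T}$. The set $I(s)$ is determined by the position of $s$ relative to $O(n)$ balls and cubes, so there are $n^{O(1)}$ such sets. Apply Lemma A.7 to them.

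Now treat each cube $Q$ separately. If it has a core, fix a point $c\in Y$ in the core. Pair each fractional atom $x$ assigned to $Q$ with $c$, if $c$ exists and $|x-c|\le2\ell(x)$. Otherwise pair it with a nearest point of $Y$.

Regard each pair as a cell with center $x$ and $\rho=8\ell(x)$. Give $x$ the fractional part of its weight, and give its partner the complementary mass. Apply Lemma A.5, with the functions $\mathbf 1_{\{c\}}$ and $H(c-\cdot)$ if there is a core. The resulting move $\sigma_Q$ leaves at most $M$ fractional atoms assigned to $Q$.

The effect of $\sigma_Q$ is negligible for $s\notin Q$. It is also negligible for $s$ in the core. Indeed, $F_{\sigma_Q}(c)=0$, $|s-c|\le\sqrt dR_{k-1}$, and all atoms of $\sigma_Q$ are at distance at least $R_k$ from $c$.

For an active cube we use (A.10), in which $O(L)$ classes occur. The atoms outside $I(s)$ contribute $O(L\cdot L^{-2})$ to the first sum and $O(L\cdot NL^{-4})$ to the second. Each fractional atom in $I(s)$ contributes $O(1)$. Summing over the active cubes gives $O(L^{2/3})$.

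*Step 2: long chains of cubes.* Among the cubes with $m\ge1$, link a cube to a child if $\lfloor e^T\log m\rfloor$ is the same for both. A linked child contains more than a fraction $1-e^{-T}$ of the points of $Y$ in its parent. So the links form disjoint maximal chains, possibly infinite. Call a cube *interior* if its chain contains its parent and three generations of its descendants.

For each chain, choose $c\in Y$ in all its cubes. Consider the fractional atoms assigned to its interior cubes. Those assigned at level $k+2$ satisfy $R_k<|x-c|\le\sqrt dR_{k+2}$. Hence each dyadic shell around $c$ contains $O(1)$ of these atoms.

We follow Bárány and Grinberg (1981). Introduce the atoms in order of decreasing $|x-c|$. Whenever more than $d+1$ introduced weights are fractional, move them until one becomes an integer, preserving their sum and the integral of $H(c-\cdot)$. The total changes $u_x$ satisfy $\sum u_x(1,H(c-x))=0$. All partial sums are bounded, because at most $d+1$ weights of an initial segment change after that segment has been processed.

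The effect at $s$ is $\sum u_x(H(s-x)-H(s-c))$. By (A.1), the terms with $|x-c|\le|s-c|$ are dominated by a geometric series. So are the errors from replacing $H(s-x)$ by $H(c-x)$ in the other terms. The bound on the partial sums then shows that the effect is $O(1)$.

If $s$ lies in every cube of the chain, the effect is negligible, since $|s-c|\le Cn^{-4}|x-c|$ for all these atoms. If $s$ lies in no cube of the chain, it is negligible since $|x-c|\le Cn^{-2}|s-x|$. In the remaining case, $s$ lies in some cube of the chain but not in its linked child. Then $m$ drops by a factor of at least $e^T$ along the cubes containing $s$. This happens for at most $L/T+1$ chains, so Step 2 costs $O(L^{2/3})$.

*Step 3: completion.* Each chain now has at most $4M+d+1$ fractional atoms. The cubes containing a given $s$ belong to at most $e^TL+1$ chains. So at most $e^{2T}$ fractional atoms are assigned to these cubes. Apply Lemma A.7 to these sets of atoms, of which there are $O(n)$. Then transfer every remaining fractional part to a nearest point of $Y$. Both moves cost $O(L^{2/3})$.

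All light weights are now nonnegative integers, so the total weight of $Y$ is an integer. Round the weights on $Y$ by Theorem 3.3. We obtain an integer-valued $z$ of mass $n$ with $\|F_{z-w}\|\le C_2L^{2/3}$, where $C_2$ does not depend on $K$.

Take $K:=C_2L^{2/3}$. By (A.2), $z\ge0$ on $Y$ as well. Thus $z/n$ is the empirical measure of a sample from $\operatorname{supp}P$, and $\|F_{z-nP}\|\le CL^{2/3}$. □
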